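\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The hysteresis window of stochastic spreading with\\ neuronal activity feedback on long-range lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Feedback between spreading and neuronal activity can make mean-field models of neurodegeneration bistable. However, a large spatial network need not inherit this hysteresis, because a local fluctuation may nucleate the other state. Here we determine when it does, for stochastic susceptible--infected--susceptible spreading on undirected lattices with long but finite connection range. Activity relaxes to the infection level of the neighborhood and increases outward transmission. Within an interval of mean-field bistability, each spatial direction has a stall point, the transmission rate at which a planar front changes its direction of motion. We prove that the smallest and largest stall points bound the hysteresis window. At a fixed rate strictly between them, and for sufficiently long range, the infinite network has two stationary phases selected by the initial prevalence. On a torus these last for a time exponential in its side. At a fixed rate strictly outside, every positive homogeneous initial prevalence leads to the same phase. We then classify the kernels for which the window is open. For elliptical connection kernels, including all isotropic ones, it is empty for every feedback in the model. For every other kernel, it is nonempty for an open and dense set of those increasing feedbacks that have a stall point inside their bistable interval. Disc-shaped and square neighborhoods thus share a mean-field bifurcation diagram, but at long range only the squares can retain an interval of hysteresis.
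\end{abstract}

\section{Introduction}

Many spreading processes alter the medium through which they travel. In Alzheimer's disease, neuronal activity enhances the propagation of tau~\cite{wu}, and amyloid plaques are surrounded by hyperactive neurons~\cite{busche}. When pathology raises activity and activity raises transmission, the loop is reinforcing. A brief disturbance might then carry tissue from health to disease and leave it there.

Alexandersen and Bassett~\cite{AB} gave this idea a mathematical form, building on a model of activity-dependent spreading~\cite{AKD}. They coupled a susceptible--infected--susceptible (SIS) process to an activity process. Under a mean-field closure they found finite-amplitude invasion and bistability between endemic states, and they observed both in simulations of $1000$ spiking neurons in the plane. They left open how switching times in the stochastic system depend on network size. For tissue that contains very many neurons and evolves over years, this dependence decides whether there is hysteresis at all.

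The theory of spatial stochastic systems offers two conflicting expectations. According to Durrett and Levin~\cite{DL,Durrett}, mean-field bistability should disappear in space. Somewhere a fluctuation creates a large patch of each state, and the state that advances at an interface takes over. On the other hand, Toom~\cite{Toom} proved that certain local rules erase every finite patch and keep two phases stable under noise. Neither result tells us what happens for a given network and a given feedback.

We resolve this question for undirected lattices with long connection range, a linearly relaxing activity, and an arbitrary nondecreasing, continuously differentiable transmission response. Both expectations turn out to be correct, each on a parameter set that we identify. The relevant quantity is the transmission rate $\beta_*(e)$ at which a planar front with normal $e$ stalls. In the limit of long range, hysteresis occupies the interval between the minimum and the maximum of $\beta_*$. We prove convergence to a stationary law both inside and outside this interval, excluding its two endpoints.

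We then ask when the interval is nonempty. For the standard bistable equation with symmetric dispersal, an equal-area rule gives the same stall point in all directions. Activity feedback breaks this rule, because pathology crosses the network twice: once to change activity, and once to infect. We show that the stall points agree for every feedback exactly when the connection kernel is elliptical. For all other kernels, they generically disagree.

The remainder of the article has three parts. We first introduce the process and its planar fronts. We next state the hysteresis theorem for infinite and finite networks. Finally, we study the dependence on the kernel. The appendices contain the proofs.

\section{Spreading and activity on a spatial network}

We begin with the stochastic process. We then extract from its mean-field equations the two objects that govern its long-time behavior: the homogeneous equilibria and the stall points.

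\subsection{Infection and activity dynamics}

Let $d\geq1$, and let $w$ be an even, bounded, Riemann integrable probability density on $\R^d$ that vanishes outside the unit ball. We call $w$ the \emph{connection kernel}. For a large integer $L$, the \emph{range}, the nodes are the points of $L^{-1}\Z^d$ and the weights are
\[
W_{ij}=\frac{w(i-j)}{\sum_k w(k)}.
\]
This network is undirected. Each node has weighted degree one and on the order of $L^d$ neighbors.

Node $i$ carries an infection state $X_i\in\{0,1\}$ and an activity $u_i\in[0,1]$, which evolve by
\begin{equation}
\label{eq:model}
\boxed{
\begin{aligned}
X_i:0\to1&\quad\text{at rate}\quad \lambda_i=\beta\sum_jW_{ij}\Phi(u_j)X_j,\\
X_i:1\to0&\quad\text{at rate}\quad 1,\\
\tau\dot u_i&=-u_i+\sum_jW_{ij}X_j.
\end{aligned}}
\end{equation}
Here $\beta,\tau>0$, and the feedback $\Phi\in C^1[0,1]$ is positive and nondecreasing. This is the stochastic model of~\cite{AB} with a particular activity equation. As in the spiking simulations of that paper, both processes use the same network. We write $u=Wv$, where $\tau\dot v_i=-v_i+X_i$ and $v_i\in[0,1]$, and take $(X,v)$ as the state, with the product topology.

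Let $h(\lambda)=\lambda/(1+\lambda)$ and $\ell(x)=x/(1-x)$. The network is \emph{prepared at prevalence} $r\in(0,1]$ if its nodes start independently, each in equilibrium under the constant infection rate $\ell(r)$. The $X_i(0)$ are then independent Bernoulli variables with mean $r$, and $\E u_i(0)=r$. For $r=1$ we set $X=v=1$.

\subsection{Homogeneous bistability}

Put $\Psi=\beta\Phi$ and $\Gamma(x)=(1-x)\Psi(x)-1$. The homogeneous mean-field equations are
\[
\dot x=x\bigl[(1-x)\Psi(u)-1\bigr],\qquad \tau\dot u=-u+x,
\]
and their endemic equilibria are the zeros of $\Gamma$. We call $\Psi$ \emph{bistable} if these zeros are simple and we are in one of the two regimes found in~\cite{AB}:
\begin{itemize}
\item \emph{Finite-amplitude regime:} $\Gamma(0)<0$, and $\Gamma$ has exactly two zeros $m<q$. We set $p=0$.
\item \emph{Endemic--endemic regime:} $\Gamma(0)>0$, and $\Gamma$ has exactly three zeros $p<m<q$.
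\end{itemize}
In both regimes the low state $p$ and the high state $q$ are stable, and $m$ is a saddle. A compact interval $I$ is a \emph{bistable interval} if $\beta\Phi$ is bistable for all $\beta\in I$. None of these notions involves $w$.

\subsection{Planar fronts and stall points}

Stationary solutions of the spatial mean-field equations are the fixed points of
\begin{equation}
\label{eq:T}
\T x=h\bigl(w*[\Psi(w*x)\,x]\bigr).
\end{equation}
Fix a unit vector $e$. On functions of $s=z\cdot e$ alone, $\T$ acts by the same formula with $w$ replaced by its one-dimensional marginal $w_e$.

A \emph{profile} is a continuous nondecreasing function $a:\R\to[0,1]$. It is a subsolution if $a\leq\T a$ and a supersolution if $a\geq\T a$. A \emph{front} is a profile with limits $p$ at $-\infty$ and $q$ at $+\infty$. We say that, in direction $e$, the high state
\begin{itemize}
\item \emph{stalls} if there is a \emph{standing front}, meaning a front with $\T a=a$;
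\item \emph{advances} if there is a \emph{lower barrier}: a Lipschitz profile $a$, equal to $0$ near $-\infty$ and to a constant in $(m,q)$ near $+\infty$, with $a\leq(\T a-\eps)^+$ for some $\eps>0$;
\item \emph{retreats} if there is an \emph{upper barrier}: a Lipschitz profile $b$, equal to a constant in $(p,m)$ near $-\infty$ and to $1$ near $+\infty$, with $b\geq\T b+\eps$ for some $\eps>0$.
\end{itemize}
We call the constant in each of the last two definitions the \emph{plateau}.

\begin{proposition}
\label{prop:fronts}
For bistable $\Psi$, exactly one of these alternatives holds in each direction. Advancing and retreating are open conditions on $(\Psi,e)$, in the $C^1$ topology for $\Psi$. On a bistable interval $I$ there is a \emph{stall point} $\beta_*(e)\in I$, continuous in $(\Phi,e)$, such that the high state retreats for $\beta<\beta_*(e)$ and advances for $\beta>\beta_*(e)$. If $\beta_*(e)$ is interior to $I$, the high state stalls there.
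\end{proposition}

The proof is in Appendix~\ref{app:fronts}. We define
\begin{equation}
\label{eq:window}
\boxed{\beta_-=\min_{|e|=1}\beta_*(e),\qquad \beta_+=\max_{|e|=1}\beta_*(e).}
\end{equation}
These numbers do not depend on the activity timescale $\tau$.

\section{Hysteresis in the stochastic network}

We now return to the process~\eqref{eq:model}, without any closure, and show that $(\beta_-,\beta_+)$ is its hysteresis window at long range.

\subsection{Stationary phases of the infinite network}

\begin{theorem}
\label{thm:window}
Let $I$ be a bistable interval, and fix $\beta\in I\setminus\{\beta_-,\beta_+\}$, $\tau>0$ and $\gamma>0$. For all sufficiently large $L$, the law of the process prepared at prevalence $r$ converges weakly as $t\to\infty$ in the following cases.
\begin{enumerate}
\item[(a)] If $\beta<\beta_-$, the limit is the same stationary law $\nu_{\rm low}$ for all $r\in(0,1]$.
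\item[(b)] If $\beta>\beta_+$, the limit is the same stationary law $\nu_{\rm high}$ for all $r\in(0,1]$.
\item[(c)] If $\beta_-<\beta<\beta_+$, the limit is one stationary law $\nu_{\rm low}$ for all $0<r\leq m-\gamma$, and one stationary law $\nu_{\rm high}$ for all $r\geq m+\gamma$.
\end{enumerate}
The prevalence under $\nu_{\rm low}$ is within $\gamma$ of $p$, and that under $\nu_{\rm high}$ is within $\gamma$ of $q$. In the finite-amplitude regime, $\nu_{\rm low}$ is the disease-free state. Altering the initial state at finitely many nodes does not change the limits.
\end{theorem}

Inside the window the mean-field picture is thus correct for all time, including the position of the tipping point $m$. Outside it, one of the two stable equilibria has no counterpart among these limits. In the finite-amplitude regime, for example, case (b) says that any positive prevalence eventually invades, although $\beta$ is below the linear epidemic threshold.

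The reason for the minimum and maximum in Eq.~\eqref{eq:window} is geometric. Since $w$ is even, a state that advances in direction $e$ also advances in direction $-e$. Any bounded patch of the other state is then squeezed between two parallel fronts. One favorable direction therefore protects a phase, whereas a takeover requires every direction to be favorable.

\subsection{Switching times and network size}

Now place the nodes on the torus $\R^d/M\Z^d$, with $M$ an integer, and let $\bar X(t)$ be the infected fraction.

\begin{theorem}
\label{thm:torus}
Under the assumptions of Theorem~\ref{thm:window}, the following holds for all sufficiently large $L$.

In cases (a) and (b), let $\bar x=p$ and $\bar x=q$, respectively. For each $r\in(0,1]$ there are $t_0$ and $M_0$, which may depend on $L$, such that $\E|\bar X(t_0)-\bar x|\leq\gamma$ for all $M\geq M_0$.

In case (c), let $\bar x=p$ if $\gamma\leq r\leq m-\gamma$, and $\bar x=q$ if $r\geq m+\gamma$. There are $c,t_0,M_0>0$, independent of $L$ and $r$, such that for $M\geq M_0$,
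\[
\E|\bar X(t)-\bar x|\leq\gamma\qquad\text{whenever}\qquad t_0\leq t\leq\exp(cL^dM).
\]
\end{theorem}

Enlarging the network therefore prolongs its memory inside the window, but not outside. Both theorems are proved in Appendix~\ref{app:stochastic}.

\section{Dependence of the window on the connection kernel}

It remains to decide when $\beta_-<\beta_+$. The answer is a dichotomy that depends only on the shape of the kernel.

\subsection{Elliptical and non-elliptical kernels}

We call $w$ \emph{elliptical} if $w(z)=w_0(|Qz|)$ almost everywhere, for some function $w_0$ and invertible matrix $Q$. This includes uniform kernels on discs and ellipses, and every even kernel in dimension one. It excludes the uniform kernel on a square.

\begin{theorem}
\label{thm:kernel}
\leavevmode
\begin{enumerate}
\item[(a)] If $w$ is elliptical, then $\beta_-=\beta_+$ for every $\Phi$ and every bistable interval.
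\item[(b)] Suppose that $w$ is not elliptical. Fix $I$, and let $\mathcal F$ be the open set of $\Phi\in C^1[0,1]$ with $\Phi,\Phi'>0$ for which $I$ is a bistable interval with a stall point in its interior. Then $\beta_-<\beta_+$ on an open and dense subset of $\mathcal F$.
\end{enumerate}
\end{theorem}

Part (a) is immediate. The marginals of an elliptical kernel are rescalings of one density, and rescaling $s$ maps barriers to barriers. Conversely, let $Z$ have density $w$ and covariance $\Sigma$. If all marginals agree after scaling to unit variance, then $\Sigma^{-1/2}Z$ is rotation invariant by the Cram\'er--Wold theorem. Hence a non-elliptical kernel has two directions $e_1,e_2$ whose standardized marginals differ. We must show that the feedback detects this difference, whatever it is.

\subsection{A correction to the equal-area rule}

Let $x$ be a Lipschitz front and put $u=w_e*x$. Evenness gives $\int xu'=\int ux'$. These two integrals add up to $q^2-p^2$, so $\int(x-u)u'=0$. Moving the outer convolution onto $x'$ then yields
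\begin{equation}
\label{eq:balance}
\boxed{
\int x'\bigl[w_e*(\Psi(u)x)-\ell(x)\bigr]ds
=\int_p^q\bigl[a\Psi(a)-\ell(a)\bigr]da+\int(\Psi(u)-1)(x-u)u'\,ds .}
\end{equation}
The left side vanishes for a standing front. The first term on the right is an equal-area functional and does not involve the kernel. The second measures the spatial mismatch between infection and activity, and is the only source of direction dependence.

\subsection{Sigmoidal feedback near the epidemic threshold}

The second term can be evaluated for a weak, steep sigmoid. Let $S(y)=1/(1+e^{-y})$ and
\begin{equation}
\label{eq:sigmoid}
\Phi(u)=1+\eta\,S\Bigl(\frac{u-\eta\theta}{\alpha\eta^{3/2}}\Bigr),\qquad \beta=1+\eta b .
\end{equation}
As $\eta\to0$, the front becomes much wider than the kernel, but transmission switches on over a distance comparable to the kernel. The switch then probes the whole shape of $w_e$.

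\begin{proposition}
\label{prop:sigmoid}
Suppose that the standardized marginals in directions $e_1$ and $e_2$ differ, and let $\theta\in\{1/2,1\}$. For every sufficiently large $\alpha$ and then all sufficiently small $\eta$, the feedback~\eqref{eq:sigmoid} has a bistable interval in which $\beta_*(e_1)$ and $\beta_*(e_2)$ are interior and distinct. The regime is finite-amplitude for $\theta=1/2$ and endemic--endemic for $\theta=1$.
\end{proposition}

This gives an example in each regime. To obtain Theorem~\ref{thm:kernel}(b), we show that the stalled feedbacks in a given direction and regime form a path-connected set. Analytic continuation along a path then carries the difference between $e_1$ and $e_2$ from the example to a neighborhood of any other stalled feedback. Both steps are in Appendix~\ref{app:kernel}.

\section{Discussion}

We have identified the part of the mean-field bistable range that survives in a large stochastic network with long-range connections. It is bounded by the extreme stall points, and whether it is empty is generically decided by the shape of the kernel.

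\subsection{Other routes to phase selection and coexistence}

Selection of one state by the sign of a front speed was proved for the sexual reproduction process with fast stirring~\cite{DN} and with long range~\cite{Neuhauser}. For scalar convolution equations with even kernels, a nonzero speed has the sign of the equal-area integral~\cite{BFRW}, so this sign cannot change with direction. Theorem~\ref{thm:kernel} shows that the selection principle of~\cite{DL} is valid for our model with elliptical kernels, and generically fails on an interval otherwise, even though the network is undirected.

The mechanism behind this failure is known. Toom's theorem~\cite{Toom} and its physical interpretation~\cite{BG} explain how interface motion that depends on orientation can stabilize two phases. Bramson and Gray~\cite{BrG} gave a renormalization proof, and Berman and Simon~\cite{BS} treated finite systems. Liu, Guo and Evans~\cite{LGE} observed orientation-dependent stall points and two-phase coexistence in simulations of the quadratic contact process. Our contour lemma adapts the Toom cycles of Swart, Szab\'o and Toninelli~\cite{SST}, and our treatment of fronts uses Weinberger's recursion~\cite{Weinberger} and the sliding method, as in~\cite{Chen}. The contributions here are the identification of the window, the convergence results on both sides of its endpoints, and the classification of kernels.

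\subsection{Implications for neurodegenerative disease}

The model separates two kinds of tipping. Inside the window, a network-wide change of prevalence across $m$ has a permanent effect on the infinite network, and no bounded lesion changes the phase. Outside it, a network-wide intervention can only postpone the outcome. The homogeneous bifurcation diagram cannot distinguish these situations. Neither can the existence of long-lived states in a simulation of one fixed size. Their dependence on size, or the motion of interfaces with different orientations, can.

Anisotropy alone does not suffice for a window, since stretching an isotropic kernel leaves it elliptical. Kernels built from several preferred axes, as might describe crossing fiber systems, need not be elliptical. They are the natural candidates for lasting hysteresis.

\subsection{Limitations and outlook}

Our results concern translation-invariant lattices, reinforcing feedback, and the activity equation in~\eqref{eq:model}. They do not cover spiking neurons or the random geometric graph simulated in~\cite{AB}. The required range depends on $\beta$. We therefore say nothing at $\beta_\pm$, and we do not exclude, for elliptical kernels, a window whose width vanishes as $L\to\infty$. We give no lower bound on $\beta_+-\beta_-$, which may be much smaller than the mean-field bistable range. The switching time outside the window is bounded in $M$ but may grow rapidly with $L$. Finally, we do not classify all stationary laws. Quantitative estimates of the window for anatomically measured kernels would be a natural next step.

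\appendix

\section{Planar fronts and barriers}
\label{app:fronts}

Fix $e$ and write $w$ for $w_e$. The map $\T$ preserves order, and $\T a(s)$ depends only on the values of $a$ on $[s-2,s+2]$. Since $w$ is bounded, the images of all profiles share a Lipschitz constant. On constants, $\T$ acts as
\[
g(x)=h(x\Psi(x))=x+\frac{x\Gamma(x)}{1+x\Psi(x)}.
\]
Thus $g'<1$ at $p$ and $q$. We have $g'>1$ at $m$ and, in the endemic--endemic regime, at $0$.

\subsection{Comparison of profiles}

We use the following \emph{strong comparison}: a subsolution $a$ that lies below a supersolution $b$ and touches it is equal to it. Indeed, $a(s)=b(s)$ forces $\T a(s)=\T b(s)$. Since
\[
\Psi(w*b)b-\Psi(w*a)a\geq\Psi(0)(b-a),
\]
it follows that $a=b$ on $s+\operatorname{supp}w$. This support is symmetric and has positive measure, so it generates $\R$ as a group.

\begin{lemma}
\label{lem:unstable}
Let $g(r)=r$ and $g'(r)>1$. No nonconstant supersolution tends to $r$ at $-\infty$, and no nonconstant subsolution tends to $r$ at $+\infty$.
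\end{lemma}

\begin{proof}
In the first case, $y=a-r$ is positive by strong comparison. The derivative of $\T$ at $r$ is convolution with $g'(r)\mu$, where $\mu$ is a convex combination of $w$ and $w*w$. By the mean value theorem, there are $\rho>1$ and $s_0$ with $y\geq\rho\,\mu*y$ on $(-\infty,s_0]$. At $s=s_0-2n$, iteration gives
\[
y(s)\geq\rho^n\mu^{*n}*y(s)\geq\tfrac12\rho^ny(s),
\]
because $\mu^{*n}$ is even and $y$ is nondecreasing. This is false for large $n$. The second case is the same with $y=r-a$ and $s$ reversed.
\end{proof}

\begin{lemma}
\label{lem:slide}
Let $a$ be a subsolution with $a(-\infty)\leq p$ and $m<a(+\infty)\leq q$. Let $b$ be a supersolution with $p\leq b(-\infty)<m$ and $b(+\infty)\geq q$. Then $a$ and $b$ are translates of one standing front.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ so that $\T$ is a strict contraction, in the supremum norm, on functions with values in $[p,p+\gamma]$, and also on those with values in $[q-\gamma,q]$. Put $b_c=b(\cdot+c)$ and $D(c)=\sup(a-b_c)$. If $D(c)>0$, the supremum is attained at some $s$, where $D(c)\leq\T a(s)-\T b_c(s)$.

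Suppose that $a(s+2)\leq p+\gamma$. Replace $a$ by $\tilde a=\max(a,p)$ and $b_c$ by $\min(b_c,\tilde a)$. On $[s-2,s+2]$ these take values in $[p,p+\gamma]$ and differ by at most $D(c)$, so the contraction gives a contradiction. If $b_c(s-2)\geq q-\gamma$, we argue likewise with $\tilde b=\min(b_c,q)$ and $\max(a,\tilde b)$. Hence $s\in[s_1,s_2-c]$ for fixed $s_1,s_2$.

It follows that $D(c)\leq0$ for large $c$, while $D(c)>0$ for very negative $c$. Let $c_0=\inf\{c:D(c)\leq0\}$. As $c\uparrow c_0$ the maximizers stay bounded. Thus $a$ touches $b_{c_0}$ from below, and strong comparison applies.
\end{proof}

\subsection{Construction of barriers}

The plateau of a lower barrier can be raised to any value below $q$. To do so, add a ramp of small slope $\kappa$ far to the right. On the ramp $\T a\geq g(a-2\kappa)$, and $g(x)-x$ is bounded below by a positive constant on compact subsets of $(m,q)$. The same device lowers the plateau of an upper barrier to any value above $p$. It also applies on $(0,p)$ and on $(q,1]$.

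\begin{lemma}
\label{lem:alternative}
If the high state does not advance, some Lipschitz front is a supersolution. If it does not retreat, some Lipschitz front is a subsolution. In the endemic--endemic regime, every direction has a lower barrier in the modified sense that its plateau lies in $(0,p)$.
\end{lemma}

\begin{proof}
Take a Lipschitz profile $a_0$ equal to $0$ on $(-\infty,0]$ and to $A\in(m,q)$ on $[1,\infty)$. The iterates $a_{n+1}=\max(a_0,\T a_n)$ increase to a Lipschitz supersolution $b=\max(a_0,\T b)\leq q$. We have $b(+\infty)=q$, and $b(-\infty)$ is a fixed point of $g$. If $b$ is nonconstant, it is a front by Lemma~\ref{lem:unstable}.

Otherwise $\T a_n(0)>A$ for some $n$. Repeat the iteration with $(\T-\eps)^+$ in place of $\T$. For small $\eps$, the $n$th iterate $a$ satisfies $(\T a-\eps)^+\geq a_0$. The next iterate is therefore $(\T a-\eps)^+$, and it dominates $a$. Thus $a$ is a lower barrier.

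If we start instead with $A\in(0,p)$, then $b\leq p$ and $b(+\infty)=p$. Lemma~\ref{lem:unstable} excludes $b(-\infty)=0$, so the second case always occurs. This proves the last assertion.

For the second assertion, take $b_0$ equal to $B\in(p,m)$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The iterates $b_{n+1}=\min(b_0,\T b_n)$ decrease to a subsolution $a\geq p$ with $a(-\infty)=p$, and $a(+\infty)$ is a fixed point of $g$. If $a$ is nonconstant, it is a front. Otherwise $\T b_n(1)<B$ for some $n$. Iterating with $\T+\eps$, for small $\eps<1-g(1)$, then gives a profile with $b\geq\T b+\eps$. It is constant near each end, with values in $(p,B]$ and $(q,1]$. A ramp up to $1$ makes it an upper barrier.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fronts}]
A barrier is not a front, so by Lemma~\ref{lem:slide} the three alternatives exclude each other. If neither barrier exists, Lemmas~\ref{lem:alternative} and~\ref{lem:slide} give a standing front, unique up to translation. For Lipschitz $a$, the function $\T a$ depends continuously on $(\Psi,e)$ in the supremum norm. This gives openness.

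Next we record a monotonicity property.
\begin{itemize}
\item[(M)] Let $\Psi\leq\tilde\Psi$ be bistable and not identical on $(p,q)$, with $p\leq\tilde p$, $\tilde m\leq m$ and $q\leq\tilde q$. If the high state advances or stalls for $\Psi$, it advances for $\tilde\Psi$.
\end{itemize}
Indeed, a lower barrier for $\Psi$ is one for $\tilde\Psi$. A standing front $a$ for $\Psi$ is a subsolution for $\tilde\Psi$. If the conclusion failed, Lemmas~\ref{lem:alternative} and~\ref{lem:slide} would make $a$ a standing front for $\tilde\Psi$ too. Then $\tilde\Psi(w*a)=\Psi(w*a)$, contrary to assumption.

Property (M) applies to $\beta\Phi$ as $\beta$ increases through $I$. It gives the threshold $\beta_*(e)$, which is an endpoint if one alternative holds throughout $I$. The remaining claims follow from openness.
\end{proof}

\section{Long-time behavior of the stochastic process}
\label{app:stochastic}

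Constants $c,C>0$ may change from line to line. They do not depend on $L$ unless this is indicated.

\subsection{Graphical construction and local estimates}

Give each node a rate-one Poisson process of recovery times, and a Poisson process of points $(t,\xi)\in\R\times(0,\infty)$ with Lebesgue intensity. Such a point infects node $i$ if $\xi\leq\lambda_i(t-)$. The rates are bounded by $\Psi(1)$ and have finite range, so this is the usual graphical construction of a Feller process. The points at negative times serve to prepare the initial state.

Fix a memory time $T$. The \emph{lower test state} of node $i$ at level $x$ and time $t$ is the value of $(X_i,v_i)$ reached from $(0,0)$ at time $t-T$ under the constant infection rate $\ell(x)$. Node $i$ is \emph{above $x$} at time $t$ if its true state dominates this test state. Starting from $(1,1)$ defines the upper test state and the notion \emph{below $x$}. Test states at different nodes are independent, and they increase with $x$.

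Every node is above $0$ and below $1$. Nodes prepared at prevalence $r$ are above and below $r$ at time $0$. Monotonicity of the single-node dynamics gives two further facts:
\begin{itemize}
\item[(i)] a node above $x$ remains above $x$ as long as $h(\lambda_i)\geq x$;
\item[(ii)] if $h(\lambda_i)\geq x$ throughout $[t-T,t]$, the node is above $x$ at time $t$.
\end{itemize}
These facts, and the next two lemmas, also hold with ``below'' and reversed inequalities, with $+\eps$ in place of $-\eps$.

\begin{lemma}
\label{lem:step}
Given $\eps,K>0$, there are $T,\delta,c>0$, with $T/\delta$ an integer, such that the following holds for large $L$. Let $x:\R^d\to[0,1]$ be $K$-Lipschitz, and fix $i$ and $t$. There is a failure event of probability at most $e^{-cL^d}$, determined by the Poisson points within distance $2$ of $i$ during $[t-T,t+\delta]$. Outside this event, if every node $j$ within distance $2$ of $i$ is above $x(j)$ at time $t$, then throughout $[t,t+\delta]$,
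\[
\min\{(WX)_i,u_i\}\geq w*x(i)-\eps,\qquad h(\lambda_i)\geq\T x(i)-\eps .
\]
\end{lemma}

\begin{proof}
Let $(X_j^0,v_j^0)$ be the test state at level $x(j)$ and time $t$. Let $\chi_j=X_j^0$ if $j$ has no recovery in $(t,t+\delta]$, and $\chi_j=0$ otherwise. On this interval, $X_j\geq\chi_j$ and $v_j\geq v_j^0-\delta/\tau$. For large $T$ and small $\delta$, the means of $\chi_j$ and $v_j^0$ are uniformly close to $x(j)$.

The weights are $O(L^{-d})$. Apply Hoeffding's inequality to the $O(L^d)$ sums
\[
\sum_kW_{jk}v_k^0\quad(|j-i|\leq1),\qquad \sum_jW_{ij}\chi_j,\qquad \sum_jW_{ij}\Psi(w*x(j))\chi_j .
\]
Outside an event of the stated probability, all of them are close to their means. Weighted sums converge to convolutions with $w$, uniformly over bounded families of equi-Lipschitz functions. The claim follows from continuity and monotonicity of $\Psi$.

For the reversed statement, use upper test states and set $\chi_j=1$ if $j$ has an infection point with $\xi\leq\Psi(1)$ in $(t,t+\delta]$.
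\end{proof}

A \emph{chain} is a sequence $x_0\leq\dots\leq x_J$ of $K$-Lipschitz functions with $x_{k+1}\leq(\T x_k-\eps)^+$. Put $R=2JT/\delta$ and $T_1=JT$.

\begin{lemma}
\label{lem:chain}
Suppose that all nodes $j$ within distance $R$ of $i$ are above $x_0(j)$ at time $t$. Then $i$ is above $x_J(i)$ at time $t+T_1$, outside a failure event of probability at most $e^{-cL^d}$. This event is determined by the Poisson points within distance $R$ of $i$ during $[t-T,t+T_1]$. For the chain $x_k\equiv A$, we also have $\min\{(WX)_i,u_i\}\geq A-\eps$ throughout $[t,t+T_1]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step} at successive times $\delta$ apart, on a ball whose radius shrinks by $2$ each time. During $[t+kT,t+(k+1)T]$, the nodes in the ball have $h(\lambda)\geq x_{k+1}\geq x_k$. They stay above $x_k$ by (i), and they end above $x_{k+1}$ by (ii). There are $O(L^d)$ applications in total.
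\end{proof}

We use two kinds of chains. Constant functions give chains that rise within $(0,p)$ or $(m,q)$, and reversed chains that fall within $(p,m)$ or $(q,1]$. They may be padded to any greater length.

Barriers give the second kind. Let $a$ be a lower barrier in direction $e$ with plateau $A$, translated to vanish on $(-\infty,0]$. Since $\T a$ is Lipschitz, we have $a(\cdot+\varsigma)\leq(\T a-\eps)^+$ for small $\varsigma,\eps>0$. Put $s_0=1+2\sqrt d$ and
\[
x_k(z)=a\bigl((z-i)\cdot e-s_0+k\varsigma\bigr).
\]
For large $J$ we have $x_J(i)=A$. This yields the \emph{cap rule}: barring failure, node $i$ is above $A$ at time $t+T_1$ whenever all nodes in
\begin{equation}
\label{eq:cap}
\{j:\ |j-i|\leq R,\ (j-i)\cdot e\geq s_0\}
\end{equation}
are above $A$ at time $t$. The rule holds for $-e$ too, since $w_{-e}=w_e$. An upper barrier with plateau $B$ gives the same rule with ``below $B$''.

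\subsection{A contour estimate}

Consider \emph{sites} $(z,n)\in\Z^d\times\{1,2,\dots\}$, where $n$ is the \emph{level}. Some sites are \emph{errors} and some are \emph{bad}. Assume that any $k$ given sites are all errors with probability at most $\eps_0^k$. Assume also that, for some $R'$ and unit vector $e$, the following holds.
\begin{itemize}
\item[(P)] Every bad site $(z,n)$ that is not an error has $n\geq2$ and two bad parents $(z^\pm,n-1)$, with $|z^\pm-z|\leq R'$ and $\pm(z^\pm-z)\cdot e\geq1$.
\end{itemize}

\begin{lemma}
\label{lem:contour}
Put $C_0=2(R'+1)$. Every bad site $y$ is the base of a closed walk along parent--child edges that visits $k\geq1$ distinct errors, has at most $C_0(k-1)$ steps, and stays among $y$ and its ancestors. For small $\eps_0$, any $n$ given sites at distinct levels are all bad with probability at most $(C\eps_0^{1/C_0})^n$.
\end{lemma}

\begin{proof}
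Call a step \emph{leftward} if it decreases $z\cdot e$ by at least $1$. Consider closed walks from $y$ in which some visits to bad sites are marked. We require that all steps before the first mark and after the last mark are leftward, and that at most two steps between consecutive marks are not. Begin with the trivial walk, with $y$ marked.

If a marked site $y'$ is not an error, replace that visit by
\[
y',\ y'^-,\ y',\ y'^+,\ y',
\]
and mark the two parents instead of $y'$. The first and last new steps are leftward. If two marks are at the same site, erase the walk between them and merge the marks. Both operations preserve the requirements. Both decrease the sum of $3^{\text{level}}$ over the marks, so the procedure stops, with marks at $k$ distinct errors.

At most $2(k-1)$ steps are not leftward. As the walk is closed, at most $2R'(k-1)$ steps are leftward. This proves the first claim. For a given base there are at most $C^k$ such marked walks.

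Given $n$ bad sites at distinct levels, take the walk of the latest one. If it has $k_1$ errors, it lies within the $C_0k_1$ levels ending at its base. Repeat with the latest given site before these levels, and so on. The walks are disjoint and contain $k=k_1+k_2+\dots\geq n/C_0$ errors. Their bases are determined by the $k_l$, and $k$ has fewer than $2^k$ compositions. The probability is therefore at most $\sum_{k\geq n/C_0}(2C\eps_0)^k$.
\end{proof}

\subsection{Settling near an equilibrium}
\label{app:settle}

A \emph{cell} is a set $(z+[0,1)^d)\times[k,k+1)$ with $z\in\Z^d$ and $k\in\Z$. A family of random space-time sets $\mathcal U$, indexed by $L$ and the initial condition, is \emph{sparse} if there are $\eps_L\to0$, independent of the initial condition, such that
\begin{equation}
\label{eq:sparse}
\limsup_{t\to\infty}\PP\bigl(\mathcal U\text{ meets each of }Q_1+(0,t),\dots,Q_n+(0,t)\bigr)\leq\eps_L^n
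\end{equation}
for all cells $Q_1,\dots,Q_n$ with distinct times. The union of two sparse sets is sparse under any coupling, with $2\sqrt{\eps_L}$ in place of $\eps_L$. Bounded spatial neighborhoods of sparse sets are also sparse.

The process \emph{settles at} $\bar x$ if, for each $\gamma'>0$, the set of $(i,t)$ where $(WX)_i$ or $u_i$ differs from $\bar x$ by more than $\gamma'$ is sparse.

\begin{lemma}
\label{lem:settle}
In each case of Theorem~\ref{thm:window}, the process settles at $p$ or $q$, according to the asserted limit. This remains true after a finite alteration of the initial state.
\end{lemma}

\begin{proof}
Upper and lower bounds are treated separately. We describe a lower bound, at a plateau $A$ as close to $\bar x$ as we wish. Upper bounds are symmetric. Choose $\eps$ small enough for the finitely many barriers and constant chains involved, and use a common $J$.

Call $(z,n)$ \emph{good} if all nodes in a prescribed region containing $z+[0,1)^d$ are above $A$ at time $nT_1$. Call it an \emph{error} if one of the failure events used for its nodes occurs. This includes those for the chain $x_k\equiv A$ in the following time step. Call it \emph{bad} if it is an error or is not good.

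Errors have probability at most $e^{-cL^d}$ and a range of dependence that is bounded in $L$. Selecting independent subfamilies shows that any $k$ sites are errors with probability at most $\eps_0^k$, where $\eps_0=e^{-c'L^d}$.

Put $R'=R+2\sqrt d$. If no site at level $n$ within distance $R'$ of $z$ is bad, Lemma~\ref{lem:chain} gives the desired bound on $z+[0,1)^d$ throughout $[nT_1,(n+1)T_1]$. From $n$ cells with distinct times, we can select at least $n/C$ whose times are well separated. Each has at most $C$ nearby sites. It thus suffices to prove the analogue of~\eqref{eq:sparse} for bad sites at distinct levels. There are two constructions.

\emph{Construction 1: a barrier in one direction.} Suppose that a constant chain leads from the initial prevalence to $A$. Let the region of $z$ be $z+[0,1)^d$. At level $1$, every bad site is an error. At later levels, the cap rule for $\pm e$ gives (P), since $s_0-2\sqrt d=1$. Lemma~\ref{lem:contour} applies.

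A finite alteration adds some number $F$ of deterministic errors at level $1$. A walk from level $n$ that reaches them has $k\geq(n-1)/C_0$. The probability of such a walk is at most $\sum_{k\geq(n-1)/C_0}C^k\eps_0^{k-F}$, which tends to zero as $n\to\infty$.

\emph{Construction 2: barriers in all directions.} By openness and compactness, finitely many barriers serve all directions, and ramps give them a common plateau. Let the region of $z$ be the ball $B(z,R^2)$, taking $R\geq\sqrt d$.

Suppose that $\rho=|i-z'|\leq R^2+1$, and let $e$ point from $i$ to $z'$. Every $j$ in the cap~\eqref{eq:cap} satisfies
\[
|j-z'|^2\leq\rho^2-4\rho+R^2\leq R^4 .
\]
Let $\mathbf e$ be the first coordinate vector. It follows that $(z,n)$ is good if it is not an error and at least one of $(z\pm\mathbf e,n-1)$ is good.

It remains to start the growth. Call $z$ a \emph{seed} if at time $T+1$ all nodes in its ball have $X=1$ and $v\geq1-e^{-T/\tau}$. For upper bounds, require $X=0$ and $v\leq e^{-T/\tau}$. Such nodes are above, respectively below, every level, whatever their Poisson points were.

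Each $z$ is made a seed by a local event of probability $\pi=\pi(L,r)>0$. For upper bounds, let every node in the ball recover during $[0,1]$ and have no point with $\xi\leq\Psi(1)$ during $[0,T+1]$. For lower bounds, note that the network is connected for large $L$, since $w$ is positive on an open ball. Take a finite tree of edges containing the nodes of $B(z,R^2)$. Let $z$ be infected initially, let the infection traverse the tree during $[0,1]$, and let no node of the tree recover before $T+1$. These events are independent for distant $z$. Thus a set of $K$ sites contains no seed with probability at most $(1-\pi)^{(K-F)/C_L}$, where $F$ accounts for a finite alteration.

Restart time at $T+1$, and define test states using fresh Poisson points before that time. Errors are then independent of seeds. By~\cite{LSS}, a field with bounded range of dependence and marginals tending to zero is dominated by an independent Bernoulli field whose density tends to zero. We may therefore enlarge the errors to an independent field of density $\eps_0(L)\to0$, still independent of the seeds.

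From $(z,n)$, follow all backward paths with steps $\pm\mathbf e$ that avoid errors at positive levels. Let $\Xi_n$ be their set of endpoints at level $0$. If $\Xi_n$ contains a seed, then $(z,n)$ is not bad. The sites with $\Xi_n=\emptyset$ satisfy (P), so Lemma~\ref{lem:contour} applies to them. Finally, $\Xi_n$ has the law of the $n$th generation of an oriented percolation cluster. For that cluster,
\[
\eps_0^K\,\PP(0<|\Xi_n|\leq K)\leq\PP(\Xi_n\neq\emptyset=\Xi_{n+1})\longrightarrow0 .
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that the probability that $\Xi_n$ is nonempty and contains no seed tends to zero. This proves the required bound.

\emph{Application.} The upper bound near $q$ always holds, because a constant chain falling from $1$ makes every bad site an error. The lower bound near $p$ is trivial if $p=0$. Otherwise it follows from Construction~2 and the last part of Lemma~\ref{lem:alternative}.

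In case (a) there are upper barriers in all directions, and Construction~2 gives the upper bound near $p$. In case (b) it gives the lower bound near $q$. In case (c) there is a lower barrier in one direction and an upper barrier in another. Construction~1 gives the lower bound near $q$ for $r\geq m+\gamma$, and the upper bound near $p$ for $r\leq m-\gamma$.
\end{proof}

\subsection{Convergence to a stationary law}

\begin{lemma}
\label{lem:forget}
For large $L$, all processes in a family that settles at $\bar x\in\{p,q\}$ converge in law to the same stationary distribution.
\end{lemma}

\begin{proof}
Take two such processes, at times $t$ and $t'$. Fix an integer $\Theta\geq1$, and couple them to use the same Poisson points during their last $\Theta$ units of time. Relabel this period as $[0,\Theta]$. Put $D_i=|X_i-X_i'|$ and $\Delta_i=|v_i-v_i'|$. Then $\tau\dot\Delta_i\leq D_i-\Delta_i$, and the drift of $D_i$ is at most
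\[
-(1+\lambda_i\wedge\lambda_i')D_i+(1-X_i)\sum_jW_{ij}\Bigl[\Psi(u_j')D_j+X_j\psi_j\sum_kW_{jk}\Delta_k\Bigr],
\]
where $\psi_j$ is the maximum of $\Psi'$ between $u_j$ and $u_j'$.

Let $\alpha>0$, and let $\omega_i$ be summable positive weights with $\omega_i\leq e^{2\kappa|i-j|}\omega_j$. Hold the weights fixed for the moment. By symmetry of $W$, the drift of $\mathcal E=\sum_i\omega_i(D_i+\alpha\Delta_i)$ is at most $\sum_k\omega_k(a_kD_k+b_k\Delta_k)$, where
\begin{align*}
a_k&=-1-\lambda_k\wedge\lambda_k'+e^{2\kappa}\Psi(u_k')\bigl(1-(WX)_k\bigr)+\alpha/\tau,\\
b_k&=-\alpha/\tau+e^{4\kappa}\sum_jW_{kj}X_j\psi_j\bigl(1-(WX)_j\bigr).
\end{align*}
Call $k$ \emph{calm} if, in both processes, $WX$ and $u$ are within $\gamma'$ of $\bar x$ at all nodes within distance $1$ of $k$. As $\gamma',\kappa\to0$, the coefficients at calm nodes tend uniformly to
\[
-1+(1-2\bar x)\Psi(\bar x)+\alpha/\tau\qquad\text{and}\qquad-\alpha/\tau+\bar x(1-\bar x)\Psi'(\bar x).
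\]
Their sum is $(x\Gamma)'(\bar x)<0$. We can thus fix $\alpha,\gamma',\kappa,c$ so that $a_k\leq-c$ and $b_k\leq-c\alpha$ at calm nodes. Fix $A_0$ so that $a_k\leq A_0-c$ and $b_k\leq(A_0-c)\alpha$ at all nodes.

We compensate for the other nodes by letting the weights evolve. For $0\leq s\leq\Theta$, let
\[
V_i(s)=\sup_\pi\bigl\{A_0\cdot(\text{time that $\pi$ spends at non-calm nodes})-\kappa\cdot(\text{length of $\pi$})\bigr\}.
\]
The supremum is over piecewise constant paths on the nodes during $[0,s]$ that end at $i$. Their jumps are unrestricted, and length means total Euclidean distance. The field $V$ is adapted, vanishes at $s=0$, and is $\kappa$-Lipschitz in $i$. It satisfies $0\leq\dot V_i\leq A_0$, with $\dot V_i=A_0$ at almost every time when $i$ is not calm. The weights $\omega_i=e^{-\kappa|i|-V_i}$ therefore give
\[
\E\mathcal E(\Theta)\leq e^{-c\Theta}\E\mathcal E(0)\leq C_Le^{-c\Theta}.
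\]

Suppose that $V_0(\Theta)>c\Theta/2$. Then some path visits non-calm nodes in $n\geq c\Theta/(2A_0)$ different unit time slots and has length at most $A_0n/\kappa$. Record one cell in each of these slots. Successive cells have total separation at most $Cn$, so there are at most $2^\Theta C^n$ possible records. The non-calm set is sparse. Hence, for large $L$ and all $\Theta$,
\[
\limsup_{t,t'\to\infty}\PP\bigl(V_0(\Theta)>c\Theta/2\bigr)\leq2^\Theta\sum_{n\geq c\Theta/(2A_0)}(C\eps_L)^n\leq2^{-\Theta}.
\]
Combining the two estimates,
\[
\limsup_{t,t'\to\infty}\E\bigl[D_0(\Theta)+\alpha\Delta_0(\Theta)\bigr]\leq C_Le^{-c\Theta/2}+(1+\alpha)2^{-\Theta}.
\]
The same bound holds at every node. Let $\Theta\to\infty$. The expectations of any local Lipschitz function at times $t$ and $t'$ then differ by $o(1)$ as $t,t'\to\infty$. Since the state space is compact, the laws converge to a common limit. It is stationary by the Feller property.
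\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Combine Lemmas~\ref{lem:settle} and~\ref{lem:forget}. The limits are translation invariant, and settling gives
\begin{equation}
\label{eq:localmean}
\limsup_{t\to\infty}\E|(WX)_0(t)-\bar x|\leq\gamma'+\eps_L .
\end{equation}
This bounds their prevalence. If $p=0$, the disease-free process also settles at $p$, which identifies $\nu_{\rm low}$.
\end{proof}

\subsection{Finite networks}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
By translation invariance, $\E|\bar X-\bar x|\leq\E|(WX)_0-\bar x|$. At a fixed time, the state near the origin depends on finitely many nodes almost surely. The right side therefore converges to its infinite-lattice value as $M\to\infty$. Cases (a) and (b) follow from~\eqref{eq:localmean}.

In case (c), all bounds can be obtained from constant chains and Construction~1. This includes the lower bound near $p>0$, because $r\geq\gamma$. Lift the process periodically to $\R^d$ and apply the first part of Lemma~\ref{lem:contour}.

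Put $l=\lfloor M/(4R')\rfloor$. For $M\geq M_0$, a walk of at most $l$ steps does not wrap around the torus, so any $k$ distinct sites on it are errors with probability at most $\eps_0^k$. A longer contour can be cut into pieces of at most $l$ steps, one of which contains at least $l/(2C_0)$ marked errors. If the base is at level $n$, this piece has at most $(Cn)^{d+1}$ possible starting sites. Thus
\[
\PP\bigl((z,n)\text{ is bad}\bigr)\leq C\eps_0+(Cn)^{d+1}C^l\eps_0^{\,l/(2C_0)} .
\]
Since $\eps_0=e^{-c'L^d}$, this tends to zero with $L$, uniformly in $M\geq M_0$ and $n\leq\exp(cL^dM)$, if $c$ is small. The bound on $(WX)_0$ follows as in Appendix~\ref{app:settle}.
\end{proof}

\section{Direction dependence of the stall point}
\label{app:kernel}

\subsection{Proof of Proposition~\ref{prop:sigmoid}}

In each direction, rescale $s$ so that the marginal has variance one, and denote it by $w$. It is supported in some interval $[-K_0,K_0]$. Fix $\alpha$ for now, and let $\eta\to0$. We have $\Psi(\eta a)=1+\eta\psi(a)$, where
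\[
\psi(a)=b+(1+\eta b)\,S\Bigl(\frac{a-\theta}{\alpha\sqrt\eta}\Bigr).
\]

\paragraph{Bistability.}
For $\theta-1\leq b\leq\theta$, put
\[
E(b)=\int_{b^+}^{b+1}a\,(b+\mathbf 1_{a>\theta}-a)\,da .
\]
This function is strictly increasing, with $E(\theta-1)<0<E(\theta)$. Let $b_0$ be its zero. For $\theta=1$ we have $b_0>0$. For $\theta=1/2$ we have $E(0)=1/24$, so $b_0<0$. Restrict $b$ to a small compact interval around $b_0$, avoiding $0$, $\theta-1$ and $\theta$.

The zeros of $\Gamma(\eta a)$ solve $\psi(a)=a/(1-\eta a)$, so they are bounded. Away from $\theta$, the function $\psi$ converges in $C^1$ to $b+\mathbf 1_{a>\theta}$. This gives a simple zero near $b+1$, and another near $b$ if $b>0$. At any zero near $\theta$, the value of $S$ is bounded away from $0$ and $1$, so $\psi'$ has order $\eta^{-1/2}$. Every such zero is a simple upward crossing, and hence there is exactly one. We thus have a bistable interval in the stated regime, with $p/\eta\to b^+$ and $q/\eta\to b+1$.

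\paragraph{Location of the stall point.}
Write a front as $x=\eta y$, and put $\bar y=w*y$ and $G(a)=a\psi(a)-a^2/(1-\eta a)$. The right side of Eq.~\eqref{eq:balance}, divided by $\eta^3$, is
\begin{equation}
\label{eq:scaled}
\int_{p/\eta}^{q/\eta}G(a)\,da+\int\psi(\bar y)(y-\bar y)\bar y'\,ds .
\end{equation}
Its first term tends to $E(b)$.

Fix $b>b_0$, and suppose that the high state does not advance, along a sequence $\eta\to0$. Let $x$ be a supersolution front from Lemma~\ref{lem:alternative}. Then $\T^nx$ is also a supersolution front. On fronts we have $\T x=w*x+O(\eta^2)$, so $\T^nx=w^{*n}*x+O(n\eta^2)$. The Lipschitz constant of $w^{*n}*x$ is at most $q\|w^{*n}\|_\infty$, and $\|w^{*n}\|_\infty\leq\int|\hat w|^n\to0$.

Taking $n=\lceil\eta^{-1/2}\rceil$ gives a supersolution front with $y-\bar y=o(1)$ uniformly. For it, expression~\eqref{eq:scaled} is nonpositive and tends to $E(b)>0$, a contradiction. In the same way, the high state retreats for fixed $b<b_0$ and small $\eta$. The stall point is therefore interior, and its value of $b$ tends to $b_0$.

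\paragraph{The term that depends on direction.}
Now take the standing front, normalized by $\bar y(0)=\theta$. Its equation is
\[
y-\bar y=\eta F,\qquad F=w*(\psi(\bar y)y)-\frac{y^2}{1-\eta y}.
\]
Since $F$ is bounded, $y-\bar y=O(\eta)$. With $\chi=\bar y\,\psi(\bar y)$, this gives
\begin{equation}
\label{eq:F}
F=G(\bar y)+(w*\chi-\chi)+O(\eta).
\end{equation}
Expression~\eqref{eq:scaled} vanishes, so
\begin{equation}
\label{eq:R}
\int_{p/\eta}^{q/\eta}(1+\eta\psi)G\,da+\eta\mathcal R=O(\eta^2),\qquad
\mathcal R=\int\psi(\bar y)(w*\chi-\chi)\bar y'\,ds .
\end{equation}
The first integral depends on the direction only through $b$. If two directions have the same stall point, their values of $\mathcal R$ must therefore agree to within $O(\eta)$. We show that they differ at order $\sqrt\eta$.

Let $o(s)$ be the oscillation of the monotone function $\psi(\bar y)$ on $[s-K_0,s+K_0]$. Since $w*\bar y-\bar y=w*(\bar y-y)=O(\eta)$, we have
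\begin{equation}
\label{eq:osc}
|w*\chi-\chi|\leq C\,o(s)+C\eta,\qquad\int o(s)\,ds\leq C .
\end{equation}

\paragraph{The slope of the front.}
Let $Z$ have density $w$, and put $\Lambda(s)=\E(Z-|s|)^+$. This function is nonnegative, compactly supported and positive near $0$. It satisfies $\int\Lambda=1/2$ and $\Lambda''=w-\delta_0$. The bounded nondecreasing function $Y=2\Lambda*y$ therefore has $Y''=-2\eta F$. By Landau's inequality, $Y'=O(\sqrt\eta)$.

Since $y'\geq0$ and $Y'=2\Lambda*y'$, the function $y$ increases by $O(\sqrt\eta)$ on each unit interval. Hence $\bar y'=O(\sqrt\eta)$ and $Y-\bar y=O(\sqrt\eta)$. Also $Y'(+\infty)=0$. Equations~\eqref{eq:F} and~\eqref{eq:osc} give
\[
\frac{Y'(0)^2}{\eta}=4\int_0^\infty FY'\,ds=4\int_0^\infty G(\bar y)Y'\,ds+O(\sqrt\eta)
\longrightarrow4\int_\theta^{b_0+1}a(b_0+1-a)\,da=:k_0^2 .
\]
For the limit, change variables to $a=Y(s)$ and use bounded convergence. The constant $k_0>0$ depends on neither the direction nor $\alpha$. Because $Y''=O(\eta)$, we have $Y'/\sqrt\eta\to k_0$ locally uniformly.

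The functions $\zeta_\eta=(\bar y-\theta)/\sqrt\eta$ are equi-Lipschitz and vanish at $0$. Any locally uniform limit $\zeta$ satisfies $w*\zeta=\zeta$. Since $\hat w\neq1$ away from the origin, $\hat\zeta$ is supported at the origin, and so $\zeta$ is affine. The relation $2\Lambda*\zeta_\eta=(Y-\theta)/\sqrt\eta+O(\sqrt\eta)$ identifies $\zeta(s)=k_0s$.

\paragraph{Conclusion.}
Put $S_*(s)=S(k_0s/\alpha)$. We have shown that $\bar y'/\sqrt\eta\to k_0$ weak-$*$ in $L^\infty$. Moreover, $\psi(\bar y)\to b_0+S_*$ and $w*\chi-\chi\to\theta(w*S_*-S_*)$ locally uniformly. By monotonicity,
\[
\limsup_{\eta\to0}\int_{|s|>K}o(s)\,ds\leq C\bigl[S_*(K_0-K)+1-S_*(K-K_0)\bigr],
\]
which tends to zero as $K\to\infty$. Together with~\eqref{eq:osc}, this controls the tails in $\mathcal R$. Using $w*S_*-S_*=\Lambda*S_*''$, integration by parts and Plancherel's theorem, we obtain
\begin{equation}
\label{eq:limit}
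\boxed{
\lim_{\eta\to0}\frac{\mathcal R}{\sqrt\eta}
=-\theta k_0\int S_*'\,(\Lambda*S_*')\,ds
=-\frac{\theta k_0}{2\pi}\int\Bigl|\widehat{S'}\Bigl(\frac{\alpha\xi}{k_0}\Bigr)\Bigr|^2\,\frac{1-\hat w(\xi)}{\xi^2}\,d\xi .}
\end{equation}

Let $w_1\neq w_2$ be the two standardized marginals. Their Fourier transforms are even, entire, and bounded on $\R$. Hence
\[
\hat w_1-\hat w_2=c_1\xi^{2j}+O(\xi^{2j+2})\quad\text{on }\R,
\]
for some $j\geq2$ and $c_1\neq0$. Since $\widehat{S'}$ decays rapidly, the two limits~\eqref{eq:limit} differ by $c_2\alpha^{1-2j}(1+O(\alpha^{-2}))$, with $c_2\neq0$. For large $\alpha$ and then small $\eta$, Eq.~\eqref{eq:R} shows that the stall points are distinct. \qed

\subsection{Connectedness of the stalled feedbacks}

Fix one of the two regimes. Let $\mathcal B$ be the set of bistable $\Psi$ in that regime with $\Psi'>0$. It is open in $C^1[0,1]$. Let $\mathcal S_e\subset\mathcal B$ be the subset on which the high state stalls in direction $e$. It is relatively closed by Proposition~\ref{prop:fronts}.

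\begin{lemma}
\label{lem:connected}
The set $\mathcal S_e$ is path connected.
\end{lemma}

\begin{proof}
First consider the map sending $\Psi\in\mathcal B$ to the ordered zeros of $\Gamma$. Its fibers are convex. It is continuous and open, since adding small polynomials to $\Psi$ moves the simple zeros independently. It is also onto the set of ordered pairs or triples in $(0,1)$. To see this, take
\[
\Psi(x)=\frac1{1-x}+\eps(p-x)(m-x)(q-x)\quad\text{on }[0,q],
\]
with small $\eps$, and continue along its tangent line. In the finite-amplitude regime, replace $p$ by $-1$ in this formula. Thus $\mathcal B$ is connected and, being open, path connected. We retract it onto $\mathcal S_e$.

For $\sigma\in\R$, let $\varphi_\sigma(y)=y/(1+(-\sigma y)^+)$. Define $\Psi_\sigma$ by replacing $\Gamma$ with $\varphi_\sigma(\Gamma)$ on $[0,q]$. Since $\varphi_\sigma(0)=0$ and $\varphi_\sigma'(0)=1$, the result is $C^1$ and has the same zeros and signs. The condition $\Psi'>0$ reads $(1-x)\Gamma'>-(1+\Gamma)$. It is preserved because $(1+y)\varphi_\sigma'(y)\leq1+\varphi_\sigma(y)$ for $y>-1$. Hence $\Psi_\sigma\in\mathcal B$. This family is continuous in $(\Psi,\sigma)$, has $\Psi_0=\Psi$, and satisfies the hypotheses of (M) as $\sigma$ increases.

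We claim that the high state advances for large $\sigma$. Fix $m<m'<A<q$ and let $a(s)=\min(A,p+\kappa s^+)$. For small $\kappa$ and all $\sigma\geq0$, the inequality $\T a\geq a$ holds where $a\geq m'$, by the ramp estimate. It is trivial for $s\leq0$.

The remaining $s$ lie in a compact interval, and for each of them $a$ is convex on $[s-2,s+2]$. Thus $w_e*a\geq a$ on $[s-1,s+1]$. Since $\Psi_\sigma(x)\geq1/(1-x)-O(1/\sigma)$ on $[p,q]$, at such $s$ we have
\[
w_e*\bigl(\Psi_\sigma(w_e*a)a\bigr)\geq w_e*\ell(a)-O(1/\sigma).
\]
Strict convexity of $\ell$ gives $w_e*\ell(a)>\ell(a)$ on this compact interval. So $a$ is a subsolution for large $\sigma$. As $A<q$, Lemma~\ref{lem:slide} excludes a supersolution front, and Lemma~\ref{lem:alternative} proves the claim.

For very negative $\sigma$, fix $p<B<m''<m$ and define $b$ by $\ell(b(s))=\max(\ell(B),\ell(q)-\kappa s^-)$. The inequality $\T b\leq b$ holds for $s\geq0$, and also where $b\leq m''$ if $\kappa$ is small. Around each point of the remaining compact interval, $\ell(b)$ and $b$ are concave, and $b$ is strictly concave for $s<0$. Therefore
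\[
w_e*\frac{b}{1-w_e*b}<w_e*\ell(b)\leq\ell(b)
\]
on that interval. Since $\Psi_\sigma(x)\leq1/(1-x)+O(1/|\sigma|)$ on $[0,q]$, the profile $b$ is a supersolution for very negative $\sigma$. The same two lemmas show that the high state retreats.

By (M) and openness, there is a unique $\sigma(\Psi)$ with $\Psi_{\sigma(\Psi)}\in\mathcal S_e$, and it is continuous in $\Psi$. The map $\Psi\mapsto\Psi_{\sigma(\Psi)}$ is the required retraction.
\end{proof}

\subsection{Analytic continuation}

\begin{lemma}
\label{lem:analytic}
Let $P_t(x)$ be a polynomial in $(t,x)$, with $\beta_0P_{t_0}\in\mathcal S_e$. The stall point $\beta(t)$ of $P_t$ near $\beta_0$ is real analytic in $t$ near $t_0$.
\end{lemma}

\begin{proof}
Let $x_0$ be the standing front, translated so that $x_0(0)\in(p,q)\setminus\{m\}$. On the space of bounded continuous functions, the map
\begin{equation}
\label{eq:IFT}
(x,\beta,t)\longmapsto\bigl(x-\T_{\beta P_t}x,\ x(0)-x_0(0)\bigr)
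\end{equation}
is analytic near $(x_0,\beta_0,t_0)$. Let $\mathcal A=D\T(x_0)$. This operator is positive, with $\mathcal Ay\geq c\,w_e*y$ for $y\geq0$. The bounded continuous function $\phi=x_0'\geq0$ satisfies $\mathcal A\phi=\phi$. Its zeros would propagate as in strong comparison, so $\phi>0$. The function $f=\partial_\beta\T x_0$ is positive as well.

At $\mp\infty$, the function $\mathcal A1$ tends to $g'(p)$ and $g'(q)$. Thus $\mathcal A1\leq\vartheta<1$ outside a compact interval $\mathcal K$. Let $\chi$ be a continuous, compactly supported cutoff equal to $1$ on $\mathcal K$. Then $\chi\mathcal A$ is compact by the Arzel\`a--Ascoli theorem, and $\|(1-\chi)\mathcal A\|\leq\vartheta$. The derivative of~\eqref{eq:IFT} in $(x,\beta)$ is therefore Fredholm of index zero.

Suppose that $y-\mathcal Ay=bf$ and $y(0)=0$, where we may take $b\geq0$. Choose $c\in\R$ so that $\tilde y=y+c\phi$ has minimum zero on $\mathcal K$. Then $\tilde y\geq\mathcal A\tilde y$. If $\inf\tilde y=-D<0$, this gives $\tilde y\geq-\vartheta D$ outside $\mathcal K$, a contradiction. Hence $\tilde y\geq0$. At a zero of $\tilde y$, both $\mathcal A\tilde y$ and $bf$ vanish. So $b=0$, the zeros propagate, and $\tilde y\equiv0$. The condition $y(0)=0$ gives $c=0$. The derivative is thus invertible, and the analytic implicit function theorem gives a locally unique analytic branch.

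It remains to check that the standing fronts lie on this branch. By Proposition~\ref{prop:fronts}, $\beta(t)$ is continuous. Normalize the fronts by $x_t(0)=x_0(0)$. They are equi-Lipschitz. Any locally uniform limit as $t\to t_0$ is a nonconstant fixed profile with values in $[p,q]$. By Lemma~\ref{lem:unstable} it is a front, and by Lemma~\ref{lem:slide} it is $x_0$. The convergence is uniform, because the $x_t$ are monotone and their limits at $\pm\infty$ converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(b)]
Openness follows from continuity of the stall points. For density, take $\Phi\in\mathcal F$ with $\beta_-=\beta_+$. Let $e_1,e_2$ have different standardized marginals. Then $\Psi^0=\beta_-\Phi$ lies in $\mathcal S_{e_1}$. Proposition~\ref{prop:sigmoid} gives $\Psi^1\in\mathcal S_{e_1}\setminus\mathcal S_{e_2}$ in the same regime. By Lemma~\ref{lem:connected}, a path $\Psi^t$, $0\leq t\leq1$, joins them in $\mathcal S_{e_1}$.

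Take $\eps>0$ so small that $\beta\Psi^t\in\mathcal B$ and $\beta\Psi^1\notin\mathcal S_{e_2}$ whenever $|\beta-1|\leq\eps$. In direction $e_1$, the high state advances for $(1+\eps)\Psi^t$ and retreats for $(1-\eps)\Psi^t$. Approximate the path in $C^1$, uniformly in $t$, by a polynomial $P_t(x)$. By openness and compactness, all these properties persist for $P_t$. Thus $P_t$ has a stall point $\beta(t)\in(1-\eps,1+\eps)$ in direction $e_1$.

The set
\[
\mathcal Z=\{t\in[0,1]:\beta(t)P_t\in\mathcal S_{e_2}\}
\]
is closed and does not contain $1$. Near any point of $\mathcal Z$, the stall points in both directions are analytic by Lemma~\ref{lem:analytic}. Hence the accumulation points of $\mathcal Z$ form an open and closed subset of $[0,1]$. This subset must be empty, so $\mathcal Z$ is finite.

Choose a small $t\notin\mathcal Z$ and put $\tilde\Phi=\beta(t)P_t/\beta_-$. By taking $\eps$, the approximation error and $t$ small, we make $\tilde\Phi$ as close to $\Phi$ as we wish. At the interior rate $\beta_-$, the high state for $\tilde\Phi$ stalls in direction $e_1$ but not in direction $e_2$. Its two stall points therefore differ.
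\end{proof}

\end{document}
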